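# Contrastive Learning with Data Misalignment via Polar Factors: A Short Proof of Zero-Shot Separation and Feature Purity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Zhang, Li and Wang (NeurIPS 2025) state that contrastive pre-training on misaligned image-text pairs fails at zero-shot classification, while pre-training on recaptioned and filtered pairs succeeds. We give a short, self-contained proof of a corrected version. One lemma covers all three training runs: from a small start, gradient descent projects the weights onto a subspace and then computes their polar factor. A comparison of coordinates adds feature purity for every neuron. The original statement is false without a signed margin. Beyond that correction, our version falls short of the original mainly in the captioning stage, where we use a linear decoder and more clean pairs.

## 1 Introduction

Vision-language models such as CLIP [2] learn from web captions, which often misdescribe their images. A common remedy is to generate new captions, filter them, and train again [3]. Sun et al. [1] study this pipeline under sparse coding. We take their end-to-end result [1, Theorem 4.5] as their main theorem: the raw model has constant zero-shot error, and the recaptioned model has error $o(1)$.

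Their argument sorts neurons by initialization and follows each class through three phases. It takes eight technical lemmas and seven further appendices, and we know of no other proof. This raises a question:

> Can one argument handle raw training, captioning and retraining together?

**Contributions:**

**1. One convergence lemma for all three runs.** Lemma B.2 reduces zero-bias training to the scalar recursion $s\mapsto s+\epsilon s(1-s^2)$. Misalignment only changes the subspace on which it acts.

**2. Zero-shot separation without feature purity.** The scores are read off from a single matrix. We also prove that the filter selects the synthetic captions, a step taken without proof in [1, Appendix H].

**3. Purity for every neuron.** One argument gives both the mixed neurons of [1, Theorem 4.2] and the pure neurons of [1, Theorem 4.4].

**Where we fall short.** The printed theorem needs a correction (Remark 3.1). Our result also has the following restrictions, which we do not claim are necessary.

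- **Captioning.** The statement in [1] has a one-sided ReLU decoder and $\Theta(d^2)$ clean pairs. We use the two-sided unit at zero bias, which is linear, and a larger polynomial number of clean pairs. We also perturb the decoder's warm start and rescale its output. The proof in [1] itself uses two-sided gates and a large polynomial sample (its equations (117)–(118) and Lemma C.7).
- **Schedule.** Biases are tuned by hand, as in [1], but the schedule and the polynomial batch size are our own. Our final biases are zero, so the nonlinearity acts only during training.
- **Optimality.** We neither use nor reprove the near-optimality claim [1, Theorem 4.1]; see Remark 4.3.
- **Data.** We fix a concrete joint law for the paired-feature model of [1, Assumption B.1]. The zero-shot result covers the whole noise range of [1], but purity needs noise variance $o(1/d)$.

### 1.1 Related Works

**Theory of Contrastive Learning.** Training in phases with hand-tuned thresholds comes from [4, 5] and is also used in [1]. A related three-stage analysis appears in [6]. Contrastive losses are linked to matrix factorization in [7, 8, 9]. Zero-shot transfer is studied in [10], and filtering in [11].

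**Gradient Descent from Small Initialization.** Our tools are known. Early training is viewed as a power method in [12], and the sum and difference of two factors are tracked in [13]. Scalar dynamics for singular values appear in [14]. Our recursion is a damped Newton–Schulz iteration [15, Chapter 8]. Inequality (6) is a form of the bound in [16], and (7) is a weak smoothed-analysis estimate [17]. The principle that the largest coordinate wins is that of gradient iteration [18]. We prove each of these in the form we use.

## 2 Problem Formulation and Algorithm

An image encoder $f$ and a text encoder $h$ have weights $W,V\in\mathbb R^{m\times d_1}$. Image-text contrastive pre-training (ITCP) starts from independent $\mathcal N(0,\sigma_0^2)$ entries. It runs SGD with step size $\eta$ on uniformly sampled batches, with loss

$$L=\frac1B\sum_{n=1}^B\Big[-\langle f(x_n),h(y_n)\rangle+\sum_{n'\ne n}\frac{\langle f(x_{n'}),h(y_n)\rangle^2+\langle f(x_n),h(y_{n'})\rangle^2}{2\tau}\Big].\tag{1}$$

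### 2.1 Training Framework

The data consist of a clean set $S_h$ and a much larger web set $S_w$.

(S1) **ITCP on raw data** returns $(\overline W,\overline V)$.

(S2) **Captioning** fine-tunes a decoder on $S_h$ and produces a caption $\hat y$ for each web image $x$.

(S3) **Filtering** replaces $y$ by $\hat y$ if $\cos(f(x),h(\hat y))>\cos(f(x),h(y))$ under the raw model.

(S4) **ITCP on filtered data** starts afresh and returns $(\widetilde W,\widetilde V)$.

### 2.2 Downstream Tasks

Given prompts $y_1,\dots,y_K$, with $K\ge2$ constant, an image $x$ is assigned the class $\arg\max_k\langle f(x),h(y_k)\rangle$.

## 3 Technical Assumptions and Setups

Throughout, $d\to\infty$, $d\le d_1\le\mathrm{poly}(d)$ and $m=\lceil d^{1.01}\rceil$. Unmarked norms are Euclidean or Frobenius. "With high probability" (w.h.p.) means with probability $1-o(1)$. The constant $C$ may change between occurrences.

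### 3.1 Backbone of the Encoders

Let $\phi_b(s)=\mathrm{ReLU}(s-b)-\mathrm{ReLU}(-s-b)$. The encoders are

$$f_i(x)=\phi_{b_i}(\langle w_i,x\rangle),\qquad h_i(y)=\phi_{b_i}(\langle v_i,y\rangle).$$

Stages (S1) and (S4) share one of two bias schedules.

- **Plain:** all biases are zero.
- **Thresholded:** biases are zero in Phases I and III. In Phase II, $b_i$ is any value in $[0.4,0.6]\cdot\|M^\top w_i\|_\infty$, chosen before the batch is drawn.

Here $M$ is the image dictionary below. Remark C.1 shows how to choose such biases without knowing $M$.

### 3.2 Data Model for ITCP

**Assumption 3.1** (Sparse coding). *The matrices $M,H\in\mathbb R^{d_1\times d}$ have orthonormal columns. Pairs are independent, with*

$$x=Mz+\xi,\qquad y=H\pi z+\xi',$$

*where $z,\pi,\xi,\xi'$ are independent. The coordinates of $z$ are i.i.d. and symmetric in $\{0,\pm1\}$, and are nonzero with probability $p=C_z/d$. The noises are $\mathcal N(0,\sigma^2I)$ with $1/d_1\le\sigma^2=o(d^{-1/2})$. For the thresholded schedule, $\sigma^2=o(1/d)$.*

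**Assumption 3.2** (Misalignment). *The set $[d]$ is partitioned into pairs $\{j,j'\}$. On $S_h$, $\pi=I$. On $S_w$, the permutation $\pi$ swaps each pair with constant probability $C_s\in(0,1/2)$ and otherwise fixes it.*

Let $P$ be the orthogonal projection that averages the two coordinates of each pair. Put $\bar p=p+\sigma^2$ and $\gamma=p/\bar p$.

### 3.3 Image-Grounded Text Decoder

The decoder is $V^\top\phi_0(Wx)=V^\top Wx$. It is trained by SGD on the batch average of $\frac12\|V^\top Wx-y\|^2$ over $S_h$. It starts from $(\overline W,\overline V)$ plus independent $\mathcal N(0,\sigma_0^2)$ entries. With final weights $(\hat W,\hat V)$, the caption is

$$\hat y=\hat Gx,\qquad \hat G=\hat V^\top\hat W/\gamma.$$

### 3.4 Zero-Shot Generalization on Image Classification

Test images and prompts are

$$x=M(I+D)z+\xi,\qquad y_k=Hz_k+\xi_k,\qquad \max_{i,j}|D_{ij}|=O(d^{-1/2}).$$

The codes $z,z_k$ have $O(1)$ nonzero entries, each of size $O(1)$. The noises are independent $\mathcal N(0,\sigma^2I)$. The label $l$ satisfies

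$$\langle z,z_l\rangle-\max_{k\ne l}\langle z,z_k\rangle=\omega\big(d^{-1/2}+\sigma+\sigma^2\sqrt d\big).\tag{2}$$

Any positive constant margin qualifies. Test probabilities are over the image and the prompt noise.

**Remark 3.1** (A signed margin is needed). Condition (10) of [1] asks only that $|\langle z,z_l\rangle|>|\langle z,z_k\rangle|$ for $k\neq l$. Under it the success claim fails for all weights. Take prompt codes $e_1,e_2$ and $z=\pm e_1$ with a fair sign. The label is always 1. But $f$ is odd and $x$ is symmetric, so class 1 has the strictly larger score with probability at most $1/2$.

Removing the absolute values is not enough. The codes $e_1+(1\pm e^{-d})e_2$ have different labels, yet their image laws are at total variation distance $o(1)$.

## 4 Main Results

### 4.1 Intuition and Informal Insights

**(I) Small weights run a power method.** On raw data, pair sums grow at rate $1$ and pair differences at rate $1-2C_s$. The differences are therefore lost. On clean or recaptioned data, all features grow equally.

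**(II) Thresholds favor the largest coordinate.** Each neuron selects one feature, or one pair if the two coordinates of each pair are tied.

**(III) Negative pairs equalize singular values.** Training replaces the weight matrix by its polar factor. For pure neurons, this just normalizes the columns.

### 4.2 Learned Models and Feature Purity

**Theorem 4.1** (Output of the pipeline). *Suppose Assumptions 3.1 and 3.2 hold, and fix either schedule. One can choose batch sizes, temperatures and dataset sizes at most $\mathrm{poly}(d)$, with $|S_h|=o(|S_w|)$, step sizes $O(1)$, $\sigma_0^2=1/(d_1\mathrm{poly}(d))$ and a scale $\kappa>0$, so that the following holds w.h.p. After $\Theta(d^2\log d)$ steps of each ITCP run and $\Theta(d\log d)$ decoder steps,*

$$\|\kappa^{-2}\overline W^\top\overline V-MPH^\top\|,\quad \|\hat G-HM^\top\|,\quad \|\kappa^{-2}\widetilde W^\top\widetilde V-MH^\top\|\ \le\ d_1^{-4}.\tag{3}$$

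*Moreover, the filter replaces every web caption.*

**Remark 4.1.** Hence $\|H^\top\hat y-z\|_\infty=o(1)$ with probability $1-O(1/d)$, so captions keep true features and drop spurious ones. The expected loss bound $O(1/d)$ of [1, Theorem 4.3] cannot hold on fresh pairs, since caption noise alone contributes $d_1\sigma^2/2$.

Call the pairs $\{j,j'\}$ the *blocks* of (S1), and the singletons the blocks of (S4).

**Theorem 4.2** (Mixed and pure features). *Under the thresholded schedule in Theorem 4.1, w.h.p. every neuron of either model has a block $J_i$ and a coefficient $\alpha_i\ne0$ with*

$$w_i=\alpha_i\sum_{j\in J_i}M_j+\mathbf r_i,\qquad v_i=\alpha_i\sum_{j\in J_i}H_j+\mathbf r_i',\qquad \|\mathbf r_i\|,\|\mathbf r_i'\|\le d^{-4}|\alpha_i|.$$

*Each block is learned by at least $m/(2d)$ neurons.*

**Remark 4.2.** The squared relative residual is $d^{-8}$, compared with $O(1/d)$ in [1, Theorems 4.2 and 4.4].

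### 4.3 Performance Comparison on Downstream Tasks

**Theorem 4.3** (Zero-shot separation). *On the event of Theorem 4.1:*

*(a) The filtered model has accuracy $1-o(1)$ on every task of Section 3.4.*

*(b) Suppose that, with probability at least a constant $c>0$, the true class $l$ has a rival $k\ne l$ with $Pz_k=Pz_l$. Then the raw model has error at least $c/2-o(1)$.*

**Remark 4.3.** Part (b) covers the situation in [1, Appendix J], where prompts $e_j$ and $e_{j'}$ must be told apart. Our raw run stops near a stationary point that is not a minimizer. Reaching the zero-bias population minimizer would not restore guarantee (a), as Appendix E shows.

## 5 Conclusion

In this model, the benefit of recaptioning comes from replacing the projection $P$ by the identity. Thresholds explain purity, which the zero-shot proof does not use. The case of a one-sided ReLU decoder with only $\Theta(d^2)$ clean pairs is not settled here.

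---

Appendices A–D prove Theorems 4.1 and 4.2, and Appendix E proves Theorem 4.3. For the plain schedule, Section C.2 can be skipped.

## A Preliminaries

### A.1 Gradient

For ITCP, put $\beta=p$ in (S1) and $\beta=\bar p$ in (S4), and set

$$\epsilon=d^{-2},\qquad \eta=\epsilon/\beta,\qquad \tau=2(B-1)\kappa^2\bar p^2/\beta.$$

Measure weights and biases in units of $\kappa$. The mean SGD step is then a gradient step of size $\epsilon$ on

$$-\beta^{-1}\,\mathbb E\langle f(x),h(y)\rangle+\tfrac12\bar p^{-2}\,\mathbb E\langle f(x),h(y')\rangle^2,\tag{4}$$

where $y'$ is an independent caption. The scale $\kappa$ now enters only through $\varsigma=\sigma_0/\kappa$. For the decoder, take $\epsilon=1/d$ and $\eta=\epsilon/p$, and measure weights in units of $\sqrt\gamma$.

At zero bias, all three population losses equal, up to an additive constant and a positive factor,

$$-\langle Z,M\Lambda H^\top\rangle+\tfrac12\langle Z,\Sigma_1Z\Sigma_2\rangle,\qquad Z=W^\top V,\quad \Sigma_1=\mathbb E[xx^\top]/\bar p.$$

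The remaining matrices are as follows, with $\Pi$ the projection onto the top eigenspace of $\Lambda$.

| Run | $\Lambda$ | $\Pi$ | $\Sigma_2$ |
|---|---|---|---|
| (S1), web pairs | $P+(1-2C_s)(I-P)$ | $P$ | $\mathbb E[yy^\top]/\bar p$ |
| (S2) | $I$ | $I$ | $I$ |
| (S4), captions $HM^\top x$ | $I$ | $I$ | $HH^\top$ |

In each case $0\preceq\Sigma_i\preceq I$, $\Sigma_1M=M$ and $\Sigma_2H=H$. For $\theta=(W,V)$, the update is

$$\theta^+=\theta+\epsilon\mathcal A\theta-\epsilon\mathcal C(\theta),\tag{5}$$

$$\mathcal A\theta=(VH\Lambda M^\top,\ WM\Lambda H^\top),\qquad \mathcal C(\theta)=(V\Sigma_2V^\top W\Sigma_1,\ W\Sigma_1W^\top V\Sigma_2).$$

We have $\|\mathcal C(\theta)\|\le\|\theta\|^3$. Also, $\mathcal C$ is $O(R^2)$-Lipschitz on the set where $\|W\|_{\rm op},\|V\|_{\rm op}\le R$.

### A.2 Sampling Errors and the Order of Parameters

Let $n_*$ be the total number of draws. Take $|S_h|\ge dn_*^2$ and $|S_w|\ge dn_*|S_h|$. Then w.h.p. no index is drawn twice, and neither ITCP run draws from $S_h$. We may therefore treat every batch as fresh.

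While $\|\theta\|\le d$, each summand of the normalized batch gradient has second moment at most $\mathrm{poly}(d)$, whatever the biases. Summands that share no sample are independent, so the mean squared error is at most $\mathrm{poly}(d)/B$. Fix any $\delta=1/\mathrm{poly}(d)$. For a large polynomial $B$, Chebyshev's inequality and a union bound show that w.h.p. every step is within $\epsilon\delta$ of its mean.

In (S4) we will have captions $\hat Gx$ with $\|\hat G-HM^\top\|\le\delta/\mathrm{poly}(d)$. At zero bias, replacing them by $HM^\top x$ costs at most another $\epsilon\delta$ per step.

The trajectories of (5) below last $O(\epsilon^{-1}\log d)$ steps and have operator norms at most 2. Near them the update is $(1+C\epsilon)$-Lipschitz, so the errors accumulate to at most $d^C\delta$. **We therefore analyze (5) exactly and choose $\delta$ afterwards.**

Parameters are fixed in this order:

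1. The lengths of Phases II and I, if present.
2. The normalized initial scale $\varsigma$, then the remaining training time.
3. The tolerance $\delta$, the ITCP batch size and the caption accuracy.
4. The scale $\kappa$, then the decoder's training time, tolerance and batch size.
5. The dataset sizes.

## B Technical Lemmas

For an $m\times d$ matrix $U=U\Pi$, write $[U]=(UM^\top,UH^\top)$. Let $\mathcal B$ be the space of such pairs. The orthogonal projection of $\theta$ onto $\mathcal B$ is $[U(\theta)]$, where

$$U(\theta)=\tfrac12(WM+VH)\Pi.$$

The symmetric operator $\mathcal A$ multiplies $WM+VH$ by $\Lambda$, multiplies $WM-VH$ by $-\Lambda$, and kills the remaining components. So it is the identity on $\mathcal B$, and its other eigenvalues lie in $[-1,1-2C_s]$. The update (5) preserves $\mathcal B$ and acts there by

$$U^+=U+\epsilon(U-UU^\top U).$$

Regard $U$ as a map on the range of $\Pi$, with least singular value $\sigma_{\min}(U)$. If this is positive, let $\mathrm{pol}(U)$ be the matrix obtained by setting these singular values to 1. Then $\mathrm{pol}(U)^\top\mathrm{pol}(U)=\Pi$. We need two standard facts.

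First, whenever both polar factors are defined,

$$\|\mathrm{pol}(U)-\mathrm{pol}(U')\|\le2\|U-U'\|/\sigma_{\min}(U).\tag{6}$$

To see this, call the factors $Q,Q'$ and write $U=QS$ with $S=(U^\top U)^{1/2}$. Then

$$\langle Q-Q',U\rangle=\tfrac12\|(Q-Q')S^{1/2}\|^2\ge\tfrac12\sigma_{\min}(U)\|Q-Q'\|^2.$$

Likewise $\langle Q'-Q,U'\rangle\ge0$. Add the two inequalities and apply Cauchy–Schwarz.

Second, if $\Gamma$ is a standard Gaussian $m\times d$ matrix, $U$ is fixed and $s>0$, then

$$\Pr\big[\sigma_{\min}(U+s\Gamma\Pi)\ge sd^{-3}\big]\ge1-1/d.\tag{7}$$

Indeed, work in an orthonormal basis of the range of $\Pi$. Each column is within $sd^{-2}$ of the span of the others with probability at most $d^{-2}$. The least singular value is at least $d^{-1/2}$ times the least of these distances.

**Lemma B.1** (Power method). *If $\|\theta_0\|\le a$ and $R=(1+\epsilon)^na\le1/d$, then (5) gives*

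$$\|U(\theta_n)-(R/a)U(\theta_0)\|\le4R^3,\qquad \mathrm{dist}(\theta_n,\mathcal B)\le R(a/R)^{C_s}.$$

*Proof.* Suppose $\|\theta_l\|\le2(1+\epsilon)^la$ for all $l<k$, where $k\le n$. Unrolling (5) gives

$$\|\theta_k-(I+\epsilon\mathcal A)^k\theta_0\|\le8a^3\epsilon\sum_{l<k}(1+\epsilon)^{k+2l}\le4(1+\epsilon)^{3k}a^3.$$

Since $4R^2\le1$, the norm bound extends to $l=k$, and so holds up to $n$. Projecting at $k=n$ proves the first claim.

For the second, compare the update of $\theta_k$ with the update of its projection, which stays in $\mathcal B$. The distance to $\mathcal B$ grows per step by a factor of at most $1+\epsilon(1-2C_s+CR^2)\le(1+\epsilon)^{1-C_s}$. ∎

**Lemma B.2** (Training computes the polar factor). *For every constant $A\ge1$ there is a constant $A_0$ with the following property. Suppose that*

$$1/\mathrm{poly}(d)\le a\le d^{-A_0},\qquad\|\theta_0\|\le a,\qquad\sigma_{\min}(U(\theta_0))\ge d^{-A}a.$$

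*Then for some $T=\Theta(\epsilon^{-1}\log d)$, determined by $A,a,\epsilon,d$,*

$$\|\theta_T-[\mathrm{pol}(U(\theta_0))]\|=o(d^{-A}).$$

*Proof.* Choose $n$ so that $R=(1+\epsilon)^na\in[d^{-2A},2d^{-2A}]$, and let $U_1=U(\theta_n)$. By Lemma B.1 and (6),

$$\sigma_{\min}(U_1)\ge\tfrac12d^{-3A},\qquad\|\mathrm{pol}(U_1)-\mathrm{pol}(U(\theta_0))\|=O(d^{-3A}).$$

Start a second trajectory at $[U_1]$. Its singular vectors stay fixed, and each singular value follows

$$s^+=s+\epsilon s(1-s^2).$$

This map preserves $(0,1]$. While $s\le1/2$, it multiplies $s$ by at least $1+3\epsilon/4$. Afterwards it multiplies $1-s$ by at most $1-3\epsilon/4$. So after $O(A\epsilon^{-1}\log d)$ steps, all singular values are within $d^{-3A}$ of 1.

During these steps, the distance between the two trajectories grows by a factor of at most $d^{CA}$, as long as it stays below 1. It starts at no more than $R(a/R)^{C_s}\le d^{-C_sA_0}$. Taking $A_0$ large keeps it below $d^{-3A}$ throughout. ∎

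## C ITCP on Raw and Recaptioned Data

We treat (S1) and (S4) together. For (S4) we assume the captions described in Section A.2. Appendix D supplies them using only the result for (S1). We show that w.h.p. the final normalized weights satisfy

$$\|\theta-[Q]\|\le d_1^{-5}\quad\text{for some }Q\text{ with }Q^\top Q=\Pi.\tag{8}$$

This gives the first and third bounds in (3).

At initialization, $U(\theta_0)=\varsigma\Gamma\Pi/\sqrt2$ with $\Gamma$ standard Gaussian. Also $\|\theta_0\|\le a:=2\varsigma\sqrt{md_1}$ w.h.p.

### C.1 Plain Schedule

By (7), w.h.p. $\sigma_{\min}(U(\theta_0))\ge d^{-A}a$ for a constant $A$ independent of $\varsigma$. Enlarge $A$ so that $d^{-A}\le d_1^{-5}$, and take $\varsigma$ small. Lemma B.2 gives (8). ∎

### C.2 Thresholded Schedule

Here $\sigma^2=o(p)$. Fix a neuron and its current bias, and write $\phi=\phi_b$. The first term of (4) moves the neuron along

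$$F(w,v)=\beta^{-1}\,\mathbb E\,\nabla_{w,v}\big[\phi(\langle w,x\rangle)\phi(\langle v,y\rangle)\big].$$

Let $\chi(s,r)=\mathbb E\,\phi(s+rN)$, with $N$ standard normal. For a nonzero vector $u=\Pi u$, put $r=\sigma\|u\|$ and

$$q(s)=\begin{cases}\chi(s,r)\,\partial_s\chi(s,r)&\text{in (S1)},\\ \gamma\,\chi(s,r)&\text{in (S4)}.\end{cases}$$

**Lemma C.1** (Reduction to one vector). *The function $q$ is odd and $|q'|\le C$. Also $q'(s)=\phi'(s)+o(1)$ when $\big||s|-b\big|/r\to\infty$. There is a scalar $\mu=\mu(u,b)$, uniformly $o(1)$, such that*

$$g(u)=p^{-1}\mathbb E[z\,q(\langle u,z\rangle)]+\mu u$$

*satisfies $\|F(w,v)-(Mg(u),Hg(u))\|\le C(\Delta+\delta)$ whenever $\Delta:=\|(w,v)-(Mu,Hu)\|<\|u\|\le1$.*

*Proof.* Let $\varphi$ be the normal density and $\ell_\pm=(\pm b-s)/r$. Differentiation gives

$$\|\nabla\chi\|\le1,\qquad\nabla^2\chi=r^{-1}\sum_\pm\pm\varphi(\ell_\pm)(1,\ell_\pm)^\top(1,\ell_\pm).$$

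Since $\phi$ is 1-Lipschitz and vanishes at $\pm b$, we have $|\chi|\le r(1+|\ell_\pm|)$ for both signs. Hence

$$\|\chi\nabla^2\chi\|\le\sum_\pm(1+|\ell_\pm|)^3\varphi(\ell_\pm).$$

This is bounded, and it tends to zero as $\big||s|-b\big|/r\to\infty$. Together with $\partial_s\chi=\Pr(|s+rN|>b)$, this proves the claims about $q$. It also shows that $\chi\nabla\chi$ is $C$-Lipschitz on $\{r>0\}$.

Below we use $\|\mathbb E[xX]\|\le\sqrt{\bar p}\,\|X\|_{L^2}$ for scalar $X$, and the same bound with $z$ in place of $x$.

*Stage (S4).* Put $s=\langle w,x\rangle$, $s'=\langle v,\hat Gx\rangle$ and $s_0=\langle Mu,x\rangle$. Their pairwise $L^2$ distances are $O(\sqrt{\bar p}(\Delta+\delta))$. The identity $\phi'\phi=\phi$ gives

$$|\phi'(s)\phi(s')-\phi(s_0)|\le|s-s'|+|s-s_0|,$$

and the same holds with $s,s'$ exchanged. Gaussian integration by parts gives $\bar p^{-1}\mathbb E[x\phi(s_0)]=Mg(u)$, with $\mu=\sigma^2\mathbb E\phi'(s_0)/\bar p=o(1)$. The claim follows because

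$$F=\bar p^{-1}\big(\mathbb E[x\phi'(s)\phi(s')],\ \hat G\,\mathbb E[x\phi(s)\phi'(s')]\big).$$

*Stage (S1).* Put

$$\zeta=(\langle w,Mz\rangle,\sigma\|w\|),\qquad\zeta'=(\langle v,H\pi z\rangle,\sigma\|v\|),\qquad\zeta_0=(\langle u,z\rangle,r).$$

Because $u=Pu$, we have $\langle u,\pi z\rangle=\langle u,z\rangle$. So $\zeta$ and $\zeta'$ are within $\sqrt{\bar p}\,\Delta$ of $\zeta_0$ in $L^2$. Integrating out the two noises gives $F=p^{-1}\nabla\mathbb E[\chi(\zeta)\chi(\zeta')]$, whose first component is

$$p^{-1}\mathbb E\Big[\chi(\zeta')\Big(\partial_s\chi(\zeta)\,Mz+\sigma\,\partial_r\chi(\zeta)\frac w{\|w\|}\Big)\Big].$$

We make two replacements. First replace $\chi(\zeta')\nabla\chi(\zeta)$ by $(\chi\nabla\chi)(\zeta_0)$. They differ by at most $\|\zeta'-\zeta\|+C\|\zeta-\zeta_0\|$, so this costs $O(\Delta)$.

Next replace $w/\|w\|$ by $Mu/\|u\|$. They differ by at most $2\Delta/\|u\|$, and $\mathbb E|\chi(\zeta_0)|\le\sqrt{\bar p}\|u\|$, so this also costs $O(\Delta)$.

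The result is $Mg(u)$, with $|\mu|\le\sigma\sqrt{\bar p}/p=o(1)$. The second component is handled identically, since $\pi z$ has the law of $z$. ∎

**Lemma C.2** (The largest block wins). *Iterate $u^+=u+\epsilon g(u)$ for $\lceil100\epsilon^{-1}\log d\rceil$ steps, with $b/\|u\|_\infty\in[0.4-o(1),0.6+o(1)]$ at every step. Suppose that initially $u=\Pi u$, that $\|u\|^2=O(d/\log d)\|u\|_\infty^2$, and that $|u_k|\le(1-d^{-4})\|u\|_\infty$ outside one block $J$. Then the coordinates in $J$ increase in magnitude at every step, by a total factor in $[d^{39},d^{61}]$. All other coordinates grow by a factor of at most $d^8$.*

*Proof.* The formula for $g$ commutes with signed permutations. So $u=\Pi u$ is preserved, and we may assume $u\ge0$ and $1\in J$. For $I\subset[d]$, define the odd function

$$\psi_I(s)=\mathbb E\,q\Big(s+\sum_{l\notin I}u_lz_l\Big).$$

Then $g_k=\psi_{\{k\}}(u_k)+\mu u_k$.

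Both $r$ and the standard deviation of the sum are $O(u_1/\sqrt{\log d})$. By Chebyshev's inequality and Lemma C.1,

$$\psi_I'(s)=\phi'(s)+o(1)\quad\text{whenever}\quad\big||s|-b\big|\ge u_1(\log d)^{-1/4}.$$

Elsewhere $|\psi_I'|\le C$. On the positive axis, the exceptional interval has length $o(u_1)$ and lies beyond $u_1/3$. Integrating from zero therefore gives, uniformly in $k$,

$$g_k=(u_k-b)_++o(u_k).\tag{9}$$

Near-ties need a finer comparison. With $\psi=\psi_{\{1,k\}}$, conditioning on $z_1$ and $z_k$ gives

$$g_1-g_k=(1-p)\big(\psi(u_1)-\psi(u_k)\big)+p\,\psi(u_1-u_k)+\mu(u_1-u_k).$$

If $u_k\ge0.8u_1$, this equals $(1+o(1))(u_1-u_k)$.

By (9), $g_1/u_1\in[0.4-o(1),0.6+o(1)]$. For $k\notin J$, let $\varrho=u_k/u_1$.

- If $\varrho\ge0.8$, one step multiplies $1-\varrho$ by at least $1+\epsilon/3$.
- If $0<\varrho<0.8$, then $g_1/u_1-g_k/u_k\ge0.1-o(1)$ by (9). One step multiplies $\varrho$ by at most $1-\epsilon/20$.

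Signs are preserved by (9), and no ratio increases. Hence the hypotheses persist. After $13\epsilon^{-1}\log d$ steps, all these ratios are below $1/3$, and from then on $g_k=o(u_k)$. So coordinates outside $J$ grow by at most $d^{13\cdot0.6+o(1)}\le d^8$. Those in $J$ grow by between $d^{40-o(1)}$ and $d^{60+o(1)}$. ∎

*Proof of (8) and Theorem 4.2.*

**Phase I.** Run $T_1=\Theta(\epsilon^{-1}\log d)$ steps and put $\rho=(1+\epsilon)^{T_1}\varsigma/\sqrt2$. Lemma B.1 applies with $R=O(\rho\sqrt{md_1})$. For any prescribed constant $A_1$, taking $T_1$ large and then $\varsigma$ small gives

$$\|\theta_{T_1}-[\rho\Gamma\Pi]\|\le\rho d^{-A_1}.\tag{10}$$

By Gaussian tail bounds, w.h.p. every row $u$ of $\Gamma\Pi$ has $\|u\|^2\le2d$ and $\frac12\sqrt{\log d}\le\|u\|_\infty\le\log d$.

The ratio of two block values is Cauchy and so has bounded density. Hence the gap condition of Lemma C.2 fails for some row with probability $O(md^2\cdot d^{-4})=o(1)$. The largest block is uniform and independent across rows. By Chernoff's bound, w.h.p. each block is the largest in at least $m/(2d)$ rows.

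**Phase II.** Run $\lceil100\epsilon^{-1}\log d\rceil$ steps. Compare each neuron with the iteration of Lemma C.2, started at its row of $\rho\Gamma\Pi$ and driven by the same biases.

As long as all deviations $\Delta$ are at most $\rho/d$, the bias hypothesis of that lemma holds and $\|\theta\|\le\rho d^{63}$. The second term of (4) has gradient at most $\mathrm{poly}(d)\|\theta\|^3$. Lemma C.1 therefore gives

$$\Delta^+\le(1+C\epsilon)\Delta+\epsilon(C\delta+d^C\rho^3).$$

The total amplification is at most $d^{C}$, with $C$ independent of $A_1$ and $\rho$. Choose $A_1$ large, then $\rho$ small, then $\delta$ small. By induction, $\Delta\le\rho/d$ throughout.

At the end of the phase, we thus have $\|U(\theta)-U^0\|\le\rho d^{10}$ for a matrix $U^0$ of the following form. Row $i$ is constant on its winning block $J_i$, with magnitude in $[\rho d^{39},\rho d^{62}]$, and is zero elsewhere.

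**Phase III.** In the basis of normalized block indicators, $U^0$ has one nonzero entry per row and no zero column. Its columns are therefore orthogonal. So $\sigma_{\min}(U^0)\ge\rho d^{39}$, and $\mathrm{pol}(U^0)$ just normalizes the columns. In particular, $\mathrm{pol}(U^0)$ has the same support as $U^0$, and its rows have norm at least $d^{-23}/\sqrt m\ge d^{-24}$. By (6),

$$\|\mathrm{pol}(U(\theta))-\mathrm{pol}(U^0)\|\le2d^{-29}.$$

Apply Lemma B.2 with $a=\rho d^{63}$ and a constant $A\ge29$ such that $d^{-A}\le d_1^{-5}$. Its hypotheses hold when $\rho$ is small enough. This proves (8). The final rows $w_i,v_i$ are within $3d^{-29}$ of the corresponding rows of $[\mathrm{pol}(U^0)]$, which proves Theorem 4.2. ∎

**Remark C.1** (Biases without the dictionary). Store the matrix $W_1$ reached after Phase I. At each Phase II step, draw $d^2$ extra images and keep those with $d\|W_1x\|^2\le1.5\|W_1\|^2$. Set $b_i=\frac12\max|\langle w_i,x\rangle|$ over the kept images.

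This rule is valid w.h.p. All singular values of $\Gamma$ are $(1+o(1))\sqrt m$, and all drawn images have $\|M^\top\xi\|=o(1)$. By (10), an image is kept exactly when the integer $d\|\Pi z\|^2/\mathrm{tr}\,\Pi$ is 0 or 1. This means that $\Pi z$ is $0$ or $\pm\Pi e_j$, and every $j$ occurs among the draws. Finally,

$$|\langle w_i,\xi\rangle|\le C\sigma\sqrt{\log d}\,\|w_i\|=o(\|M^\top w_i\|_\infty).$$

Hence $b_i=(\frac12+o(1))\|M^\top w_i\|_\infty$.

## D Captioning and Filtering

**Captioning.** By (8) for (S1), the decoder's normalized starting point $\theta_0$ has norm at most $a=\kappa d/\sqrt\gamma$ w.h.p. Applying (7) to the added Gaussian entries gives, w.h.p.,

$$\sigma_{\min}(U(\theta_0))\ge\sigma_0d^{-3}/\sqrt{2\gamma}\ge\varsigma d^{-5}a.$$

The ratio $\varsigma d^{-5}$ does not depend on $\kappa$. So for any sufficiently large constant $A$, we can take $\kappa$ small enough for Lemma B.2 to apply. Since $\Pi=I$, it yields

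$$\|\hat G-HM^\top\|\le d^{-A}.$$

Choose $A$ to meet the accuracy required in Section A.2, and so that $d^{-A}\le d_1^{-5}$.

**Filtering.** For a web pair, put $X=PM^\top x$ and $Y=PH^\top y$. Except with probability $e^{-\Omega(d)}$,

$$\|x\|,\|y\|\le d_1,\qquad\|X\|\ge\sigma,\qquad\mathrm{dist}(Y,\mathbb RX)\ge\sigma.\tag{11}$$

The last two bounds each concern a Gaussian vector with covariance $\sigma^2I$ in dimension at least $d/2-1$. For these, condition on $z$ and on $(x,z,\pi)$, respectively. Whatever its mean, such a vector has norm below $\sigma$ with probability at most $\Pr(|N|<1)^{d/2-1}$. By a union bound, (11) holds w.h.p. for all web pairs.

By (8), the normalized embeddings of $x$, $\hat y$ and $y$ are within $O(d_1^{-4})$ of $QX$, $QX$ and $QY$, respectively. The map $Q$ is an isometry on the range of $P$. So the synthetic caption makes an angle $O(d_1^{-4}/\sigma)$ with the image. The web caption makes an angle of at least $\sigma/d_1-O(d_1^{-4}/\sigma)$.

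Since $\sigma^2\ge1/d_1$, the synthetic caption always wins. Appendix C now applies to (S4), which completes the proof of Theorem 4.1. ∎

## E Downstream Task

*Proof of Theorem 4.3.* Put $\nu=M^\top\xi$ and $\nu_k=H^\top\xi_k$. W.h.p. $\|x\|,\|y_k\|\le d_1$. Then (3) gives

$$\kappa^{-2}\langle f(x),h(y_k)\rangle=\big\langle(I+D)z+\nu,\ \Pi(z_k+\nu_k)\big\rangle+O(d_1^{-2}),\tag{12}$$

with $\Pi=P$ for the raw model and $\Pi=I$ for the filtered one.

(a) Sparsity gives $\langle Dz,z_k\rangle=O(d^{-1/2})$ and $\|(I+D)z\|=O(1)$. The terms of (12) that contain noise have mean zero and variance $O(\sigma^2+d\sigma^4)$. By (2), Chebyshev's inequality and a union bound over the $K$ classes, class $l$ wins with probability $1-o(1)$.

(b) Suppose $Pz_k=Pz_l$. By (12), the two scores differ by

$$\langle PM^\top x,\nu_k-\nu_l\rangle+O(d_1^{-2}).$$

Given the image and its label, the first term is a centered Gaussian with standard deviation $\sqrt2\sigma\|PM^\top x\|$. As in (11), this is w.h.p. at least $\sigma^2\ge1/d_1$. So class $k$ beats class $l$ with conditional probability $1/2-o(1)$. ∎

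*The raw minimizer (Remark 4.3).* The zero-bias population loss on web pairs is strictly convex in $Z$. Its minimum is at $Z=M\Lambda H^\top$, which has rank $d\le m$. The computation in (a) gives scores $\langle z,\Lambda z_k\rangle+o(1)$ w.h.p.

Let $\{1,2\}$ and $\{3,4\}$ be pairs. Take prompt codes $e_1,e_3$ and image code $z=e_1+\frac12e_3+C_s^{-1}e_4$. The first class is correct, with margin $1/2$. Its score is $1-C_s$, while the second class scores $1+\frac12(1-C_s)$. So this model also misclassifies the image w.h.p. ∎
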